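\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\P{{\mathcal{P}}}
\def\E{{\mathbb{E}}}
\def\Var{{\mathrm{Var}}}
\def\eM{{\epsilon_{\mathrm{MAP}}}}

\begin{document}
\title{Threshold Variance and a Waterfall Bound for\\ Protograph-based Spatially Coupled LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peeling decoding on the binary erasure channel is studied for large random lifts of protographs without parallel edges.
Stinner and Olmos estimated the variance of the number of degree-one check nodes by the variance of one decoding step, and found that protograph structure is worth a factor $1.57$ in length for a spatially coupled code.
Limits on both findings are proved.
First, the variance at the critical time is obtained in closed form as the threshold is approached, for connected protographs with variable degrees at least three, threshold below one and a positive fixed point at threshold.
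In this limit the one-step estimate can be too large or too small by an arbitrary factor.
Second, for any protograph with variable degree $l\ge3$ and check degrees at most $r$, almost every lift has word error probability at least $\exp(-(\kappa_{l,r}+o(1))X\Delta^2)$ for small $\Delta$.
Here $X>0$ counts the check nodes spent on termination, $\Delta$ is the gap to the MAP threshold plus a rate-loss term, and $\kappa_{l,r}$ is explicit.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{patial} coupling raises the belief propagation (BP) threshold of a regular low-density parity-check (LDPC) ensemble almost to its maximum-a-posteriori (MAP) threshold \cite{KRU,Lent}.
For finite lengths and the binary erasure channel (BEC), Olmos and Urbanke \cite{OU} proposed a scaling law based on peeling decoding (PD).
Let $M$ be the number of bits per position and $\Delta$ the gap to the threshold.
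While the decoding waves travel along the chain, the number of degree-one (deg1) check nodes divided by $M$ has mean about $\gamma\Delta$ and variance about $\delta/M$.
The predicted error probability decays roughly as $\exp(-M\gamma^2\Delta^2/(2\delta))$.

Stinner and Olmos \cite{SO} applied this law to protograph-based spatially coupled LDPC (SC-LDPC) codes.
For degrees $(3,6)$ they found $\gamma\approx5.25$, against $4.2$ for the random construction.
They observed nearly the same $\delta$ in both cases, and hence a gain of $1.57$ in $M$.
They also estimated $\delta$ by the variance of a single PD step, and conjectured that the flat mean evolution is a main reason for the accuracy of this estimate.
They left two questions open: why the estimate works, and what other protographs with the same degrees can achieve.

Closed forms for $\delta$ are known for unstructured uncoupled ensembles \cite{AMRU,NKS}.
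For coupled ensembles, the lack of a closed form or even a bound is raised as an open problem in \cite{OU}.
To our knowledge, later work obtains $\delta$ by numerical integration or simulation \cite{SO16,SBO,SGB}; see also the survey \cite{Qiu}.
Coupling patterns have likewise been compared numerically \cite{SO16,MLC,SA}.
Standard converses say little about how much a better pattern can gain.
The exponent bound for convolutional codes \cite{Vit} vanishes only at capacity.
Raising the erasure rate of all bits to the MAP threshold gives an exponent bound of order $LM\Delta^2$, which grows with the chain length $L$.

In this paper, we address both questions.
For the admissible protographs of Section~\ref{sec:ens}, which include the chains of \cite{SO}, we prove that at the threshold $\epsilon^*$ and the critical time
\[
\delta=\epsilon^*\gamma\,\omega .
\]
The factor $\omega\in(0,1)$ is an explicit average of the difference between the two BP erasure probabilities on an edge.
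It follows that the one-step estimate can fail by any factor in either direction, and that a flatter mean evolution need not make it more accurate.
For regular degrees and small gaps, we then bound the waterfall exponent of typical large lifts by a constant times the number of termination checks times the squared gap, corrected for the rate loss.
The constant depends only on the degrees.
The proofs do not assume the scaling law.

\section{Protograph Code Ensembles}\label{sec:ens}
\subsection{Lifts and density evolution}
A protograph is a bipartite graph with $n$ variable nodes and $n_c$ check nodes.
Throughout, it has no parallel edges.
Edge $e$ joins $v(e)$ to $c(e)$.
The edge sets at the nodes are $\partial v$ and $\partial c$, and $d_v=|\partial v|$.
A lift takes $N$ copies of each node and an independent uniform matching for each edge.
With $k$ variable nodes per position, $M=kN$.

For $y=(y_e)$ and erasure probabilities $\epsilon_v$, write $v=v(e)$ and
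\begin{align}
x_e&=\epsilon_v\prod_{j\in\partial v\setminus e}y_j,\qquad q_v=x_ey_e,\label{eq:x}\\
g_e(x)&=1-\prod_{j\in\partial c(e)\setminus e}(1-x_j).\nonumber
\end{align}
Unless stated otherwise, $\epsilon_v=\epsilon$.
The Jacobians $F=\partial x/\partial y$ and $G=\partial g/\partial x$ are symmetric and nonnegative.
The threshold $\epsilon^*$ is the infimum of the $\epsilon$ for which $y=g(x)$ has a nonzero solution.

Suppose that all $d_v\ge3$ and that check degrees are at most $r$.
A nonzero solution then satisfies $\max y\le r(\max y)^2$, so it is bounded away from zero and the infimum is attained.
Let $y^*$ be the largest solution at $\epsilon^*$, and define $x^*,q^*$ by \eqref{eq:x}.
We call a protograph \emph{admissible} if it is connected, all $d_v\geq3$, $\epsilon^*<1$, and all $y_e^*>0$.

\subsection{The $(l,r,L)_{\P}$ ensemble}
Here $r=kl$.
Each position $i\in\{1,\dots,L\}$ holds $k$ variable nodes, all joined to the check nodes $i,\dots,i+l-1$ \cite{SO}.
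We assume $l\ge3$, $k\ge2$ and $L\ge2(l-1)$.
The Shannon limit gives
\begin{equation}\label{eq:shannon}
\epsilon^*\le\frac{L+l-1}{kL}\le\frac3{2k}.
\end{equation}

This protograph is admissible.
Indeed, $y^*$ is symmetric in the $k$ variable nodes of a position.
Hence $x_e^*>0$ implies $y^*_e>0$, and so $q^*>0$ at that position.
All its check nodes then send positive messages.
A neighboring position shares $l-1$ of them, so it also has an edge with $x^*_e>0$.
Positivity thus spreads along the chain.

\section{Graph Evolution}\label{sec:evol}
\subsection{Martingales for the residual graph}
Let every deg1 check node fire at rate one and remove its variable node.
The resulting sequence of graphs is that of PD with a uniformly chosen deg1 check node in each step.
We treat the channel as an initial phase, in which variable nodes of type $v$ are removed at rate one for a time $\ln(1/\epsilon_v)$.
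Decoding starts at $t=0$.

Given the past, the remaining sockets of each edge type are matched uniformly and independently, as in \cite{Luby}.
Consider a step that removes a variable node of type $v$ through an edge of type $e$.
For each $j\in\partial v\setminus e$, it deletes an independent, uniformly chosen remaining check socket of type $j$.
A channel step does this for all $j\in\partial v$.

Let $Q_v$ count the remaining variable nodes of type $v$, and $R_e$ the deg1 check nodes of edge type $e$.
For $S\subseteq\partial c$ with $|S|\ge2$, let $T_S$ count the check nodes of type $c$ that retain all sockets in $S$.
Define \emph{random} functions $y_e(t)$ by
\begin{equation}\label{eq:clock}
y_e(0)=1,\qquad \dot y_e=-y_eR_e/Q_{v(e)},
\end{equation}
with $0/0=0$, and define $x,q$ by \eqref{eq:x}.
During the channel phase, $y=1$ and $\epsilon_v$ stands for the current survival probability.
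With $x^S=\prod_{e\in S}x_e$, put
\[
Z_v=\frac{Q_v}{Nq_v}-1,\qquad Z_S=\frac{T_S}{Nx^S}-1.
\]
Related martingales have been used for epidemics \cite{Picard} and for cores of random graphs \cite{JL}.

\begin{lemma}\label{lem:mart}
Fix $y_0>0$ and stop the process if some $y_e$ reaches $y_0$.
Then each $Z_v$ and $Z_S$ is a martingale started from zero, with $\E\sup_tZ^2=O(1/N)$.
Moreover,
\begin{align}
R_e/N&=x_e\,(y_e-g_e(x))+\eta_e(Z),\label{eq:R}\\
\eta_e(Z)&=q_{v(e)}Z_{v(e)}-\sum_{S\ni e}(-1)^{|S|}x^SZ_S .\nonumber
\end{align}
\end{lemma}
\begin{proof}
$Q_v$ decreases at rate $\sum_{e\in\partial v}R_e=-Q_v\dot q_v/q_v$.
A check node counted by $T_S$ cannot fire.
Its socket $j$ is deleted at rate $\sum_{e\in\partial v(j)\setminus j}R_e/Q_{v(j)}=-\dot x_j/x_j$, and no step deletes two of its sockets.
This gives the martingale property.
There are at most $nN$ jumps, each of size $O(1/N)$, so Doob's inequality gives the moment bound.
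Finally, inclusion--exclusion gives $Q_{v(e)}-R_e=\sum_{S\ni e}(-1)^{|S|}T_S$, and likewise $x_eg_e=\sum_{S\ni e}(-1)^{|S|}x^S$.
\end{proof}

\subsection{Mean and fluctuations of the deg1 check nodes}
By \eqref{eq:clock}, $y_e\ge e^{-t}$.
Lemma~\ref{lem:mart} therefore shows that, on bounded time intervals, $y$ converges as $N\to\infty$ to the solution of
\begin{equation}\label{eq:ode}
\dot y=-u,\qquad u=y-g(x),\qquad y(0)=1.
\end{equation}
This is a form of the known link between PD and density evolution \cite{HW,SBO}.
Until Section~\ref{sec:limit}, $y$ denotes this limit.
With $J=I-GF$ we have $\dot u=-Ju$, so $u$ stays positive.

Let $c_1(\tau)$ be the number of deg1 check nodes after $\tau M$ steps, divided by $M$.
Its limit is
\[
\hat c_1(\tau)=\frac{x\cdot u}{k}\quad\text{at}\quad\tau=\frac1k\sum_v(\epsilon-q_v).
\]

The jumps of $\sqrt NZ$ tend to zero.
Its predictable covariations are integrals of smooth functions of $(y,Z)$, so they converge to deterministic limits.
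By the martingale central limit theorem \cite[Thm.~7.1.4]{EK}, $\sqrt NZ$ converges to a centered Gaussian martingale $z$.
While $y$ is bounded away from zero, $z$ is bounded in $L^2$ and its variance grows at rate $O(|u|)$.
Linearizing \eqref{eq:clock} and \eqref{eq:R}, the fluctuation of $y$, multiplied by $\sqrt N$, converges to the solution of
\begin{equation}\label{eq:xi}
\dot\xi=-J\xi-\zeta,\qquad\zeta_e=\eta_e(z)/x_e-u_ez_{v(e)},
\end{equation}
with $\xi(0)=0$.

Observing the process after a fixed number of steps shifts the time by $O(N^{-1/2})$.
This replaces $\xi$ by the unique $\tilde\xi\in\xi+\mathbb Ru$ for which the step count does not fluctuate:
\begin{equation}\label{eq:shift}
x\cdot\tilde\xi=\sum_v\big(\epsilon z_v(0)-q_vz_v(t)\big).
\end{equation}
Summing \eqref{eq:R} over $e$, we find that $\sqrt M(c_1(\tau)-\hat c_1(\tau))$ has a centered Gaussian limit with variance
\begin{align}
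\delta_1(\tau)&=\Var[\Gamma]/k,\label{eq:Gamma}\\
\Gamma&=x\cdot J\tilde\xi+u\cdot F\tilde\xi+\textstyle\sum_e\eta_e(z).\nonumber
\end{align}
This is the variance parameter of \cite{SO}.

\section{Finite-length Scaling Parameters}\label{sec:var}
\subsection{The variance at the threshold}
Fix an admissible protograph, and let $F^*,G^*,J^*$ be the matrices at $(\epsilon^*,y^*)$.
The nonbacktracking matrix of a connected graph with minimum degree at least two is irreducible unless the graph is a cycle \cite{GK}.
Hence $G^*F^*$ is irreducible.

Its spectral radius is one.
If it were smaller, the implicit function theorem would continue $y^*$ below $\epsilon^*$.
If it were larger, a small step from $y^*$ along the Perron vector would give $g(x)>y$, and thus a larger fixed point.
So there are positive vectors $a,b$, unique up to a common factor, with
\[
a=F^*b,\qquad b=G^*a .
\]
We have $J^*b=0$ and $a^{\mathsf T}J^*=0$.
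The zero eigenvalue of $J^*$ is simple, and all others have positive real part.
Put
\[
\sigma=x^*\cdot b,\quad K=a\cdot b,\quad \omega=\frac1K\sum_ea_eb_e\,(y_e^*-x_e^*).
\]

For $\epsilon<\epsilon^*$ close to $\epsilon^*$, the \emph{critical time} is $\tau_\epsilon=\sum_v(\epsilon-q^*_v)/k$.
At this time the residual graph has the size at which the mean evolution stalls for $\epsilon=\epsilon^*$.
The steady state of a coupled chain is flat only up to very small oscillations \cite{KRU,OU}, so an exact statement has to specify such a time.

\begin{theorem}\label{thm:var}
For every admissible protograph, as $\epsilon\uparrow\epsilon^*$,
\[
\frac{\hat c_1(\tau_\epsilon)}{\epsilon^*-\epsilon}\to\gamma=\frac{\sigma^2}{k\epsilon^*K},\qquad
\delta_1(\tau_\epsilon)\to\delta^*=\epsilon^*\gamma\,\omega .
\]
Moreover, $0<\omega<1$.
\end{theorem}

Evaluating $\delta^*$ requires one fixed point and one Perron vector.
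For a chain these have $O(L)$ entries, whereas covariance evolution has $O(L^2)$ equations.
For the uncoupled all-one $l\times r$ base matrix, the theorem gives
\[
\frac{\delta^*}{\gamma^2}=\epsilon^{*2}\,\frac{l-1}{l}\Big(\frac1{x^*}-\frac1{y^*}\Big),
\]
which agrees with the formula for regular ensembles in \cite[Rem.~1]{NKS}.

\begin{proof}
\emph{Step 1: the mean.}
Let $t_\epsilon$ be the time corresponding to $\tau_\epsilon$.
At $\epsilon^*$, the solution of \eqref{eq:ode} decreases strictly to $y^*$.
By continuity in $\epsilon$, we get $t_\epsilon\to\infty$, and every limit point of $y(t_\epsilon)$ is at most $y^*$.
Such a point has $\sum q_v=\sum q_v^*$, so it equals $y^*$.
Since $y$ is monotone, it is as close to $y^*$ as we wish on all of $[t_0,t_\epsilon]$, if we take first $t_0$ large and then $\epsilon$ close to $\epsilon^*$.

In the same sense,
\begin{equation}\label{eq:dir}
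u/(a\cdot u)\ \text{ is close to }\ b/K\quad\text{on }[t_0,t_\epsilon].
\end{equation}
To see this, note that $e^{-sJ^*}\to ba^{\mathsf T}/K$ as $s\to\infty$.
For fixed $s$, the propagator of $\dot u=-Ju$ over $[t-s,t]$ is close to $e^{-sJ^*}$.
Finally, $|u|=O(a\cdot u)$ because $u>0$.

Let $\Delta=\epsilon^*-\epsilon$ and $d=y(t_\epsilon)-y^*$.
At $t_\epsilon$,
\[
u=J^*d+(\Delta/\epsilon^*)\,G^*x^*+O(|d|^2+\Delta^2),
\]
and so $a\cdot u=\Delta\sigma/\epsilon^*+O(|d|^2+\Delta^2)$.
Hence $u$ and $J^*d$ are $O(\Delta+|d|^2)$.
So is $x^*\cdot d$, by the definition of $t_\epsilon$.
The map $d\mapsto(J^*d,\,x^*\cdot d)$ is injective because $\sigma>0$, so $d=O(\Delta)$.
By \eqref{eq:dir}, $x\cdot u\sim\Delta\sigma^2/(\epsilon^*K)$, which is the first claim.

\emph{Step 2: reduction to one martingale.}
Let $\Pi=I-ua^{\mathsf T}/(a\cdot u)$ and $\Pi^*=I-ba^{\mathsf T}/K$.
Put $\psi=\Pi\xi\in a^\perp$.
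From \eqref{eq:xi} and $\dot u=-Ju$,
\[
\dot\psi=-\Pi(J\psi+\zeta).
\]
On $a^\perp$, the matrix $-\Pi^*J^*=-J^*$ is stable and has a quadratic Lyapunov function.
By Step 1, for a fixed large $t_0$ and $\epsilon$ close to $\epsilon^*$, the same function gives uniform exponential stability of $-\Pi J$ on $[t_0,t_\epsilon]$.
Since $\psi(t_0)$ and $\zeta$ are bounded in $L^2$, so is $\psi$.

Fix $s$ and let $\epsilon\uparrow\epsilon^*$.
Uniformly on $[t_\epsilon-s,t_\epsilon]$, we have $J\to J^*$, $\Pi\to\Pi^*$ and $u\to0$.
The last limit implies $\zeta(t)-\zeta(t_\epsilon)\to0$ in $L^2$.
Variation of constants, followed by $s\to\infty$, now gives
\[
J^*\psi+\Pi^*\zeta\to0\quad\text{in $L^2$ at time }t_\epsilon .
\]
By \eqref{eq:shift}, $\tilde\xi-\psi$ is an $L^2$-bounded multiple of $u/(a\cdot u)$.
Also $Ju/(a\cdot u)\to J^*b/K=0$.
Therefore, in $L^2$,
\begin{equation}\label{eq:red}
\Gamma=x^*\cdot(J^*\psi+\zeta)+o(1)=\frac\sigma K\,a\cdot\zeta+o(1).
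\end{equation}

\emph{Step 3: the variance of that martingale.}
Put $\beta_v=\sum_{e\in\partial v}b_e/y_e^*$.
The relation $a=F^*b$ gives
\begin{equation}\label{eq:beta}
\frac{a_e}{x_e^*}+\frac{b_e}{y_e^*}=\beta_{v(e)},\qquad\sum_{e\in\partial v}\frac{a_e}{x_e^*}=(d_v-1)\beta_v .
\end{equation}
Up to $o(1)$ in $L^2$, $a\cdot\zeta(t_\epsilon)$ is thus the Gaussian limit of $\sqrt NY(t_\epsilon)$, where
\begin{align*}
Y&=\sum_v(d_v-1)q_v^*\beta_vZ_v-\sum_cY_c,\\
Y_c&=\sum_{S\subseteq\partial c}\theta_SZ_S,\qquad\theta_S=(-1)^{|S|}(x^*)^S\sum_{e\in S}\frac{a_e}{x_e^*}.
\end{align*}
We have $\sum_{S\subseteq\partial c}\theta_Sx^S/(x^*)^S=\sum_{e\in\partial c}(a_e/x_e^*)x_eg_e(x)$.
Differentiating in $x_j$ at $x^*$ and using $b=G^*a$ gives
\[
\sum_{S\ni j}\theta_S=a_jy_j^*+x_j^*b_j=q^*_{v(j)}\beta_{v(j)} .
\]

We compute predictable variations $\langle\cdot\rangle$ in the limit $N\to\infty$.
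Let $s_v=q_v^*\beta_v/q_v$.
Removing a variable node of type $v$ lowers the first sum in $NY$ by $(d_v-1)s_v$.
A uniformly deleted socket $j$ lowers $T_S$, $S\ni j$, with probability $x^S/q_v$.
It therefore lowers $NY_{c(j)}$ by an amount with mean $s_v$, independently of the other sockets.

There are $d_v-1$ such sockets in a PD step and $d_v$ in a channel step.
The jump of $NY$ has mean $0$ in the first case and $s_v$ in the second.
In both cases, its second moment is the sum of those of the $NY_c$, minus $(d_v-1)s_v^2$.
These steps occur at total rate $-N\dot q_v$, so
\[
N\langle Y\rangle=\sum_cN\langle Y_c\rangle-\sum_v(d_v-1)(q_v^*\beta_v)^2\Big(\frac1{q_v}-1\Big).
\]
For $S,S'\subseteq\partial c$, the counts $T_S$ and $T_{S'}$ drop together at rate $-T_{S\cup S'}\sum_{j\in S\cap S'}\dot x_j/x_j$.
Integration gives
\[
N\langle Z_S,Z_{S'}\rangle=1/x^{S\cap S'}-1 .
\]
Thus $N\langle Y\rangle$ depends only on the current values of $x$ and $q$.
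We let them tend to $x^*$ and $q^*$, and drop the stars.

Let $B_e$ be independent Bernoulli$(x_e)$ variables.
The last expression is the covariance of $B^S/x^S$ and $B^{S'}/x^{S'}$.
Hence $N\langle Y_c\rangle$ is the variance of $\sum_{e\in\partial c}(a_e/x_e)B_eg_e(B)$, which is
\[
\sum_{e\in\partial c}\frac{a_e^2}{x_e^2}\,q_{v(e)}(1-q_{v(e)})+\sum_{e\ne j\in\partial c}a_ea_j(1-y_ey_j).
\]
From $b=Ga$ we get $\sum_{j\in\partial c\setminus e}a_j(1-y_j)=(1-x_e)b_e$.
The second sum, taken over ordered pairs, therefore equals $\sum_{e\in\partial c}a_eb_e(1-x_e)(1+y_e)$.
By \eqref{eq:beta},
\[
\sum_{e\in\partial v}\frac{a_e^2}{x_e^2}-(d_v-1)\beta_v^2=-\frac1{q_v}\sum_{e\in\partial v}a_eb_e .
\]
Collecting terms,
\[
N\langle Y\rangle=\sum_ea_eb_e\big[(1-x_e)(1+y_e)-(1-x_ey_e)\big]=K\omega .
\]
With \eqref{eq:Gamma} and \eqref{eq:red}, this gives $\delta^*=\sigma^2\omega/(kK)=\epsilon^*\gamma\omega$.

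Finally, $1-y_e=(1-x_j)G_{ej}$ for distinct edges $e,j$ at a check node.
By symmetry of $G$,
\[
K\omega=\sum_{e,j}a_ea_jG_{ej}\,(1-x_e)(1-G_{ej}),
\]
while $K=\sum_{e,j}a_ea_jG_{ej}$.
So $\omega<1$.
Some check node has degree at least three, since otherwise $\max y\le\epsilon^*(\max y)^2$.
There $G_{ej}<1$, so $\omega>0$.
\end{proof}

\subsection{The one-step estimate}
The estimate of \cite{SO} is the variance of the change in the number of deg1 check nodes in one step, starting from the mean state.
Let $V^*$ be its limit at $\tau_\epsilon$ as $\epsilon\uparrow\epsilon^*$.

By \eqref{eq:dir}, the step uses edge type $e$ with limiting probability $x_e^*b_e/\sigma$.
By Lemma~\ref{lem:mart}, a deleted socket $j$ lies on a check node of degree two with probability $p_j=(G^*x^*)_j/y_j^*$.
It lies on a deg1 check node with vanishing probability.
The mean number of new deg1 check nodes is $a\cdot G^*x^*/\sigma=1$.
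The variance therefore equals the second factorial moment:
\begin{equation}\label{eq:V}
V^*=\sum_e\frac{x_e^*b_e}{\sigma}\sum_{i\ne j\in\partial v(e)\setminus e}p_ip_j .
\end{equation}

\begin{theorem}\label{thm:est}
(a) For the $(l,kl,L)_{\P}$ ensemble with $l\ge3$, $k\ge2$ and $L\ge2(l-1)$, we have $\delta^*/V^*\le C_lL/k$, where $C_l$ depends only on $l$.
For each $l$ and $L$, the ratio thus tends to zero as the rate tends to one.

(b) For $L\ge4$ and $s\ge1$, there is an admissible coupled $(3,6)$ protograph with two variable nodes per position, $sL$ positions, period $s$ and memory $2s$, with the following properties.
Its mean evolution is $s\,\hat c_1(\tau/s)$, where $\hat c_1$ is that of $(3,6,L)_{\P}$.
Its ratio $\delta^*/V^*$ is $s$ times that of $(3,6,L)_{\P}$.
\end{theorem}
\begin{proof}
(a) Put $\rho=(1-\epsilon^*)^r$.
By \eqref{eq:shannon}, $\rho\ge16^{-l}$.
We have $G^*_{ej}\ge\rho$ for distinct edges at a check node.
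Hence $p_j\ge\rho$, and \eqref{eq:V} gives $V^*\ge2\rho^2$.

Let $a_c=\sum_{e\in\partial c}a_e$.
The Perron vector is symmetric in the $k$ variable nodes of a position, so $\sum_{e\in\partial c}a_e^2\le a_c^2/k$.
Thus $K=a\cdot G^*a\ge(\rho/2)\sum_ca_c^2$.
Also $(l-1)\sigma=a\cdot y^*\le\sum_ca_c$.
There are at most $3L/2$ check nodes, so Cauchy--Schwarz gives $\sigma^2/K\le L/\rho$.
Theorem~\ref{thm:var} yields $\delta^*/V^*\le L/(2\rho^3k)$.

(b) Take an $s$-fold cover of the $(3,6,L)_{\P}$ protograph.
Use a cyclic shift on the middle edge of one variable node per position, and the identity on all other edges.
This cover is connected.
Place copy $j$ of position $i$ at position $s(i-1)+j$.
The solution of \eqref{eq:ode} and the vectors $y^*,a,b$ lift to the cover.
Hence $\epsilon^*$, $\omega$ and $V^*$ are unchanged, and $k$ is still $2$.
The sums $x\cdot u$, $\sum_v(\epsilon-q_v)$, $\sigma$ and $K$ are multiplied by $s$.
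\end{proof}

In (b), the curvature of the mean evolution shrinks by a factor $s$ while $\delta^*/V^*$ grows by the same factor.
Flatness alone therefore does not explain the estimate.
Along this family $\gamma^2/\delta^*$ grows linearly in $\gamma$, whereas the estimate predicts quadratic growth.

Both $V^*$ and $\omega$ are averages of local quantities, and what the estimate omits is the factor $\epsilon^*\gamma$.
For the uncoupled $(3,6)$ ensemble this factor is about $0.30$, and $\delta^*\approx0.16$ lies well below $V^*=1/2$.
For $(3,6,L)_{\P}$, the value of $\gamma$ reported in \cite{SO} makes the factor about $2.6$.
This is consistent with the estimate working for that chain and failing for the uncoupled code.

\section{A Limit on the Performance Gain}\label{sec:limit}
\subsection{The bound}
Fix $r>l\ge3$.
For scalar $x\in(0,1]$, let $y=1-(1-x)^{r-1}$ and $q=xy$, and define
\[
\mathcal E(q)=\frac{x}{y^{l-1}},\qquad w_\epsilon(q)=\int_0^q\ln\frac{\mathcal E(s)}{\epsilon}\,ds .
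\]
Since $xy'/y$ decreases from $1$ to $0$, the function $\mathcal E$ first decreases from $\infty$ and then increases to $1$.
For $\min\mathcal E<\epsilon<1$, the function $w_\epsilon$ therefore rises, falls to a local minimum at some $q_\epsilon$, and rises again.
The value $w_\epsilon(q_\epsilon)$ decreases in $\epsilon$.
It vanishes at the Maxwell point $\eM$, which is the MAP threshold of the regular ensemble \cite{MMU}.
Let $\bar q=q_{\eM}$, $p=\bar q/\eM$, and
\[
I=\int_0^{\bar q}\sqrt{w_{\eM}(q)}\,dq,\qquad\kappa_{l,r}=\frac{\eM\,p^2}{2(1-\eM)I^2}.
\]

Consider any protograph with all variable degrees equal to $l$ and all check degrees at most $r$.
It need not be admissible or form a chain.
Let $\chi=n_c-nl/r$.
A lift has $X=\chi N$ more check nodes than an $(l,r)$-regular code of the same length, and its design rate is lower by $\chi/n$.

\begin{theorem}\label{thm:limit}
For every $\kappa>\kappa_{l,r}$ there is $\Delta_0>0$, depending only on $l,r,\kappa$, with the following property.
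Fix such a protograph with $\chi>0$, and fix $\epsilon\le\eM$ with
\[
\Delta:=\eM-\epsilon+\frac{\chi}{pn}\le\Delta_0 .
\]
As $N\to\infty$, all but a vanishing fraction of the lifts have PD word error probability
\[
P_B\ge\exp(-\kappa X\Delta^2).
\]
This holds even if we count only failures that leave a number of erasures linear in $N$.
\end{theorem}

The proof raises the erasure probability mainly where the decoding waves sit.
We locate them by minimizing a potential, in the spirit of \cite{Yedla}.
The weight $\sqrt w$ is borrowed from the theory of phase interfaces \cite{Modica}.
The final step is the standard change of measure of sphere-packing bounds.

\begin{proof}
\emph{Step 1: a channel profile.}
Fix a small $\alpha>0$.
Let $\varphi(q)=w_\epsilon(q)-w_\epsilon(q_\epsilon)$, with positive part $\varphi_+$, and
\[
I_\epsilon=\int_0^{q_\epsilon}\!\!\sqrt{\varphi_+},\qquad\mu=(1+\alpha)\,\frac{w_\epsilon(q_\epsilon)+\chi/n}{I_\epsilon}.
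\]
Set $h=\mu\sqrt{\varphi_+}$ on $[0,q_\epsilon]$ and $h=0$ on $[q_\epsilon,1]$.
Let $\tilde w(q)=w_\epsilon(q)-\int_0^qh$.
Then
\begin{equation}\label{eq:tilt}
\tilde w(q_\epsilon)<-\frac\chi n,\qquad\tilde w(q)-\tilde w(q_\epsilon)\ge\frac{h(q)^2}{\mu^2}.
\end{equation}
For the second inequality, the left side equals $\varphi(q)+\int_q^1h$, which suffices where $\varphi\ge0$.
If $\varphi(q)<0$, then $h$ vanishes on $[0,q]$, and the left side is at least $\mu I_\epsilon-w_\epsilon(q_\epsilon)>0$.

We have $w_\epsilon(q_\epsilon)\le w_\epsilon(\bar q)=\bar q\ln(\eM/\epsilon)$, and $I_\epsilon\to I$ as $\Delta\to0$.
Hence
\begin{equation}\label{eq:mu}
\mu\le(1+\alpha+o(1))\,p\Delta/I,
\end{equation}
uniformly over protographs.
In particular, $\epsilon e^{h}<1$ if $\Delta_0$ is small.

\emph{Step 2: a potential.}
For a check node $c$, let
\begin{align*}
H_c(x)&=\sum_{e\in\partial c}x_e-1+\prod_{e\in\partial c}(1-x_e),\\
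A_c(q)&=\max_{x\in[0,1]^{\partial c}}\Big\{\sum_{e\in\partial c}q_{v(e)}\ln x_e-H_c(x)\Big\},
\end{align*}
with $0\ln0=0$.
Note that $\partial H_c/\partial x_e=g_e$.
As a function of $\ln x$, $H_c$ has a Hessian with diagonal entries $x_eg_e$ and off-diagonal entries $x_ex_jG_{ej}\geq0$.
The sum $\sum_jx_jG_{ej}$ is the probability of exactly one erasure on the other edges, so it is at most $g_e$.
By diagonal dominance, $H_c$ is convex in $\ln x$.

For $q\in[0,1]^n$, define
\begin{align*}
W(q)&=\sum_cA_c(q)-\sum_vU(q_v),\\
U(s)&=(l-1)(s\ln s-s)+s\ln\epsilon+\int_0^sh .
\end{align*}
The scalar counterpart of $A_c$ is
\[
A(s)=\max_{x\in[0,1]}\Big\{s\ln x-x+\frac{1-(1-x)^r}r\Big\}.
\]
Its maximizer solves $s=xy$.
Thus $A'(s)=\ln x$ and $lA-U=\tilde w$.

The inequality of arithmetic and geometric means gives $\prod_e(1-x_e)\le1-\sum_e(1-(1-x_e)^r)/r$.
Hence $A_c(q)\ge\sum_{e\in\partial c}A(q_{v(e)})$, and
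\begin{equation}\label{eq:low}
W(q)\ge\sum_v\tilde w(q_v).
\end{equation}
Now let all $q_v=q_\epsilon$.
By convexity and symmetry, the maximum in $A_c$ is attained with all $x_e$ equal to some $x$.
If $c$ has degree $d$, then $A_c-dA(q_\epsilon)$ is at most
\[
1-(1-x)^d-\frac dr\big(1-(1-x)^r\big)\le1-\frac dr .
\]
Summing over $c$ gives
\begin{equation}\label{eq:up}
W(q_\epsilon,\dots,q_\epsilon)\le n\tilde w(q_\epsilon)+\chi<0=W(0).
\end{equation}

Since $W$ is lower semicontinuous, it has a minimizer $q^\circ$, and $q^\circ\ne0$ by \eqref{eq:up}.
Combining \eqref{eq:tilt}, \eqref{eq:low} and \eqref{eq:up},
\begin{equation}\label{eq:cost}
\sum_vh(q_v^\circ)^2\le\mu^2\chi .
\end{equation}
Put $\epsilon_v^\circ=\epsilon\exp h(q_v^\circ)$.

\emph{Step 3: a barrier.}
Delete the variable nodes with $q_v^\circ=0$.
This does not change the value of $A_c$, because $x_e=0$ is optimal on their edges.
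Each $A_c$ is the conjugate of a closed convex function of $\ln x$.
Its subgradients are therefore the maximizing vectors $\ln x$.
The first-order condition at $q^\circ$ provides maximizers $x^\circ$ such that, for every remaining $v$,
\[
\sum_{e\in\partial v}\ln x_e^\circ\le(l-1)\ln q_v^\circ+\ln\epsilon^\circ_v .
\]
With $y_e^\circ=q^\circ_{v(e)}/x_e^\circ>0$, this reads $x_e^\circ\le\epsilon^\circ_v\prod_{j\in\partial v\setminus e}y_j^\circ$.
Optimality in $A_c$ gives $y_e^\circ=g_e(x^\circ)$ if $x_e^\circ<1$, and otherwise $y_e^\circ=q^\circ_{v(e)}$.
In both cases $y_e^\circ\le1$.
Hence every $x_e^\circ\le\epsilon_v^\circ<1$, and so $y^\circ=g(x^\circ)<1$.

\emph{Step 4: the decoder stalls.}
Erase each remaining type $v$ with a probability $\epsilon_v$ slightly above $\epsilon^\circ_v$.
Erase the deleted types with probability $\epsilon$, but reveal them to the decoder, which can only help it.
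For all $y\ge y^\circ$, with $x$ given by \eqref{eq:x}, the difference $g_e(x)-y_e^\circ$ is at least a positive constant.

Consider the random functions \eqref{eq:clock}, stopped when some $y_e$ first reaches $y_e^\circ$.
By Lemma~\ref{lem:mart}, with probability $1-o(1)$ all $Z$ are $o(1)$ up to that time.
On this event the stopping time is infinite, since otherwise \eqref{eq:R} would give $R_e<0$.
Hence $Q_v\ge Nq_v^\circ/2$ for all time.

\emph{Step 5: change of measure.}
Let $\mathcal F$ be the event that PD leaves at least $N\sum_vq_v^\circ/2$ erasures.
By Step 4 and Markov's inequality, for all but a vanishing fraction of the lifts, $\mathcal F$ has probability $1-o(1)$ on the modified channel.
For such a lift, data processing for the relative entropy $D$ gives, on the original channel,
\[
(1-o(1))\ln\frac1{\Pr[\mathcal F]}\le N\sum_vD(\epsilon_v\|\epsilon)+\ln2 .
\]
As $h\to0$, $D(\epsilon e^h\|\epsilon)\sim\epsilon h^2/(2(1-\epsilon))$.
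By \eqref{eq:mu} and \eqref{eq:cost}, we have $\sum_vD(\epsilon^\circ_v\|\epsilon)<\kappa\chi\Delta^2$ if $\alpha$ and $\Delta_0$ are small enough.
Choosing $\epsilon_v$ close enough to $\epsilon_v^\circ$ preserves this strict inequality and completes the proof.
\end{proof}

\subsection{Comparison with the $(3,6,L)_{\P}$ ensemble}
For given $l$ and $r$, codes with the same length and design rate have the same $X$.
Theorem~\ref{thm:limit} therefore gives one bound for all such protographs, whatever their edge spreading, pre-lifting or geometry.
A chain with memory $m_s$ has $X\le(l/r)m_sM$, so its exponent is at most linear in the constraint length.

For $(3,6,L)_{\P}$ we have $X=M$ and $\chi/n=1/L$.
Numerical quadrature gives $I\approx0.044$ and $\kappa_{3,6}\approx170$.
Simulations with a parallel schedule give $\gamma/\sqrt\delta\approx6$ \cite{SBO}, so the scaling law predicts an exponent of about $18M\Delta^2$.
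If this prediction is accepted, then for long chains and small gaps no protograph with the same degrees, rate and length improves the exponent by more than a factor of about ten.
This numerical comparison relies on the scaling law, whereas Theorem~\ref{thm:limit} does not.

\section{Conclusion \& Outlook}
For admissible protographs, the variance parameter at the threshold is $\epsilon^*\gamma\omega$.
This formula uses only the expected graph evolution and can replace the one-step estimate, which is not accurate to within any fixed factor.
For regular degrees, the number of termination checks limits what protograph design can gain in the waterfall region.

We have not proved that the variance is constant over the whole steady-state phase, and we do not claim that $\kappa_{l,r}$ is the best constant.
Theorem~\ref{thm:limit} perturbs only the erasure probabilities, while Theorem~\ref{thm:var} accounts for all fluctuations of the residual graph.
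Combining the two arguments may reduce the constant.

\end{document}
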